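\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Swap Equilibria under Large-Scale Random Destruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kliemann, Shirazi Sheykhdarabadi and Srivastav described the swap equilibria (SE) of the destruction model when one uniformly random link or vertex is destroyed. We treat the destruction of a constant fraction of the network.

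\smallskip\noindent
Let each link survive independently with a fixed probability $p\in(0,1)$. We prove that in every connected SE on $n$ players, all players who keep at least one link end up in a single component, apart from an expected $n^{1-\Omega(1)}$ exceptions. So, up to an additive $o(n^2)$, every connected SE has the least social cost possible for its degree sequence, and the star is the worst one. Moreover, a connected SE with $m$ links has a vertex cover of size $O(m/\log n)$, so sparse equilibria are fragile under a targeted attack. These results also hold for asymmetric swap equilibria without isolated players, provided that disconnecting swaps are allowed. They therefore apply to the Nash networks without isolated players in the reliability model of Bala and Goyal, at every positive link price.

\smallskip\noindent
If vertices also survive independently, with probability $r$, we prove that connected SE have social cost $O((1-pr)n^2)$ whenever $1-pr$ is at least a sufficiently large multiple of $(\log n)/n$. This bound is tight.
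\end{abstract}

\section{Introduction}

Does selfish rewiring produce a network that withstands failures? The \emph{destruction model} of Kliemann~\cite{Kli} isolates this question: part of the graph is destroyed at random, and a player pays the expected number of players she can no longer reach. Kliemann, Shirazi Sheykhdarabadi and Srivastav~\cite{KSS} studied its \emph{swap equilibria} (SE), the graphs in which nobody gains by moving the far end of one of her edges. If one uniformly random edge is destroyed, a connected SE is bridgeless or a star. If one uniformly random vertex is destroyed, it is two-connected or a star. In both cases the social cost is $O(n)$.

A large network, however, suffers many failures at once, and then bridges and cutvertices tell us little. A cycle is optimal against one failure, but it falls into pieces of at most logarithmic size when one percent of its edges fail. In this work, edges and vertices are destroyed \emph{independently}. An equilibrium is then a graph on which we run percolation, and about which we know only that no swap pays. We show that this forces a giant component at every constant failure rate below~$1$. For link destruction, it also determines who belongs to that component.

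\subsection*{Previous and Related Work}

Swap equilibria are due to Alon et al.~\cite{ADHL}. Mihal\'ak and Schlegel~\cite{MS} introduced \emph{asymmetric swap equilibria} (ASE), where only the owner of an edge may swap it. The study of ASE in the destruction model was proposed in~\cite{KSS}. The papers \cite{Kli,KSS} and the distance-based variant of Chauhan et al.~\cite{CLMM} consider a single failure.

Independent link failures, with the benefit function used here, appear in the model of Bala and Goyal~\cite{BG}, where players buy links at a given price. They show that in large societies with moderate prices, Nash networks stay connected after the deletion of any one link. Haller and Sarangi~\cite{HS} allow heterogeneous links, and Billand et al.~\cite{BBIKS} consider failing vertices. Lombardi et al.~\cite{LCL} study optimal networks and pairwise stable complete multipartite networks under independent vertex failures. Welfare bounds are also known in models where one attack spreads along the edges~\cite{GJKKM,CJKKM,DLW}; there, additional edges can do harm. We know of no earlier description of the surviving network that is valid for all equilibria at a constant failure rate.

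Albert, Jeong and Barab\'asi~\cite{AJB} observed that networks with hubs tolerate random failures and are vulnerable to targeted ones. For sparse equilibria under link destruction, we derive both properties from stability alone.

Our tools come from percolation theory. We use the inequality of Harris~\cite{Har} and a variant of the inequality of van den Berg and Kesten~\cite{BK}. Lemmas~\ref{lem:tree} and~\ref{lem:moments}(ii) follow Hutchcroft's treatment of the largest cluster~\cite{Hut21}. The first half of Lemma~\ref{lem:errors} adapts the two-arm argument of Aizenman, Kesten and Newman~\cite{AKN}, in the spirit of Hutchcroft's two-ghost inequality~\cite{Hut20}. Lemma~\ref{lem:bridge} is a form of the argument for trees in~\cite{ADHL}.

\subsection*{Our Contribution}

Let each edge survive with a fixed probability $p\in(0,1)$, and put $q=1-p$. Consider a connected SE, or an ASE without isolated vertices in the game where disconnecting swaps are allowed. Our main result (Theorem~\ref{thm:main}) is that there is a player $h$ with the following property:
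\begin{quote}
For every $\eps\in(0,1]$, only $O(\eps^{-140})$ edges have probability more than $\eps$ that both of their endpoints are cut off from $h$.
\end{quote}
The implied constant depends on $p$ only, and not on the number of players. So essentially the only way to be cut off is to lose all of one's own edges. A player cannot change her degree by swapping, so this is a risk she cannot reduce. It follows (Corollary~\ref{cor:cost}) that
\[
\SC(G)=n^2-\Bigl(\sum_v\bigl(1-q^{\deg(v)}\bigr)\Bigr)^2+O\bigl(n^{2-1/150}\bigr).
\]
Up to the error term, no graph with the same degrees does better, and no equilibrium does worse than the star. In a connected SE, \emph{every} pair of players stays connected with probability at least $p^2-o(1)$ (Corollary~\ref{cor:pairs}). If an equilibrium has $o(n\log n)$ edges, then a core of $o(n)$ players meets all of them (Corollary~\ref{cor:core}).

The mechanism is as follows. A player values her neighbor by what he offers \emph{without} their common edge. Any other player is valued with all of his edges. So if there are many edges between poorly connected players, the best of their endpoints should attract the owners of the others. The difficulty is that these values are correlated in an unknown graph, and most of the work goes into controlling this.

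Now let vertices also survive independently, with probability $r$. In a connected SE, every player reaches at least $p^6r^{10}n/24$ players in expectation (Theorem~\ref{thm:reach}). The social cost is $O((1-pr)n^2)$, provided that $1-pr\ge\kappa(\ln n)/n$ for an absolute constant $\kappa$ (Theorem~\ref{thm:mixed}). In this range, pure vertex destruction thus has a constant price of anarchy over connected SE.

\subsection*{Open Problems}

We do not know whether Theorem~\ref{thm:mixed} holds for $1-pr<\kappa(\ln n)/n$, or whether the star is asymptotically the worst connected SE under vertex destruction. Corollary~\ref{cor:core} gives a vertex of degree $\Omega(\log n)$, and we suspect that much larger degrees are forced. Our exponents are not optimized. The extreme destroyers of~\cite{KSS} are not treated here.

\section{Model and Notation}

Graphs are simple and undirected, with $n\ge3$ vertices (the players) and $m$ edges. We write $N(v)$ for the neighborhood of $v$, and $N[v]=N(v)\cup\{v\}$. An edge is identified with the set of its endpoints.

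\textbf{Destruction.} Let $p,r\in(0,1]$ with $\varphi:=1-pr>0$, and let $q:=1-p$. Each edge survives with probability $p$ and each vertex with probability $r$, all independently. A subgraph \emph{survives} if all its vertices and edges do. The \emph{cluster} $C_G(v)$ is the set of vertices joined to $v$ by a surviving path; it is empty if $v$ is destroyed. For a vertex set $X$ let $C_G(X):=\bigcup_{v\in X}C_G(v)$. Subgraphs of $G$ use the same random states as $G$. Put
\[
\tau_G(v,w):=\P\bigl(w\in C_G(v)\bigr),\qquad u_G(v):=\E|C_G(v)|.
\]
We call $u_G(v)$ the \emph{reach} of $v$, and we drop the subscript $G$. The \emph{cost} of $v$ is the expected number of other players outside $C(v)$, namely $n-1+r-u(v)$. The \emph{social cost} $\SC(G)$ is the sum of all costs.

Throughout, $h$ is a vertex of maximum reach, $U:=u(h)$, and $M$ is the size of a largest cluster. We write $\E[X;S]$ for $\E[X\mathbf 1_S]$, and $\E_a$ for the expectation given that $a$ survives. \emph{Harris' inequality}~\cite{Har} states that two increasing functions of independent states have nonnegative covariance. In particular, $u(v)\ge\tau(v,w)u(w)$.

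\textbf{Equilibria.} A \emph{swap} is a triple $(a,b,c)$ with $b\in N(a)$ and $c\notin N[a]$. It replaces $ab$ by $ac$, and it is \emph{improving} if it increases the reach of $a$. Deleting an edge never increases a reach.

An \emph{SE} is a connected graph in which no swap that keeps the graph connected is improving. For connected graphs this is the notion of~\cite{KSS}, where disconnection has infinite cost. An \emph{ASE} is a graph without isolated vertices in which each edge is owned by one of its endpoints, and no swap of an edge by its owner is improving. Here disconnecting swaps count; Remark~\ref{rem:examples} shows why.

In the model of~\cite{BG}, a player's payoff is her reach minus a positive price for each link she buys. In a Nash network no link is bought twice, and a swap does not change what a player pays. So every Nash network without isolated vertices is an ASE.

For a swap $(a,b,c)$, let $A$, $B$ and $Z$ denote the clusters of $a$, $b$ and $c$ in $G-ab$. Then
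\begin{equation}\label{eq:reach}
u(a)=\E|A|+pr\,\E_a|B\sm A|,\qquad C(c)\sm C(a)\subseteq Z\sm A.
\end{equation}
Hence the swap is not improving if and only if
\begin{equation}\label{eq:stab}
\E_a|Z\sm A|\le\E_a|B\sm A|.
\end{equation}
Subtracting $\E_a|(B\cap Z)\sm A|$ gives the equivalent form
\begin{equation}\label{eq:stab2}
\E_a|Z\sm(A\cup B)|\le\E_a|B\sm(A\cup Z)|.
\end{equation}

\section{Independent Link and Vertex Destruction}

The first three lemmas do not use stability. For $r=1$, the first is contained in the inequality of van den Berg and Kesten~\cite{BK}. We use their splitting method, with weights.

\begin{lemma}\label{lem:bk}
Let $\mathcal P,\mathcal Q$ be families of subgraphs of $G$. Let $x$ and $y$ be the probabilities that some member of $\mathcal P$, respectively $\mathcal Q$, survives. With probability at most $xy/r$, there are surviving $P\in\mathcal P$ and $Q\in\mathcal Q$ that share no edge and at most one vertex.
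\end{lemma}
\begin{proof}
Let $\pi_i$ be the survival probability of a vertex or edge $i$. For a set $D$ of vertices and edges, give each $i\in D$ two independent states, one used by $\mathcal P$ and one by $\mathcal Q$. Let $\Phi_D$ be the maximum of $\prod_{i\in(P\cap Q)\sm D}\pi_i$ over all surviving pairs $(P,Q)$, or $0$ if there is none. The probability in question is at most $\E\Phi_\emptyset/r$, and $\E\Phi_D=xy$ if $D$ contains everything. So it suffices to show $\E\Phi_D\le\E\Phi_{D\cup\{i\}}$ for $i\notin D$.

Fix all other states and put $\pi=\pi_i$. Let $f_{st}$ be the value of $\Phi_{D\cup\{i\}}$ when the two states of $i$ are $s,t\in\{0,1\}$; it is increasing in $s$ and $t$. The conditional expectation of $\Phi_D$ is at most
\[
(1-\pi)f_{00}+\pi\max\{f_{10},f_{01},\pi f_{11}\}.
\]
Whichever term attains the maximum, monotonicity bounds this by $(1-\pi)^2f_{00}+\pi(1-\pi)(f_{10}+f_{01})+\pi^2f_{11}$, the conditional expectation of $\Phi_{D\cup\{i\}}$.
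\end{proof}

We apply this to edge-disjoint subtrees of a forest, which always share at most one vertex.

\begin{lemma}\label{lem:tree}
Let $L>0$. Let a tree have vertex weights in $[0,L]$ and total weight at least $L$. Then its vertices can be partitioned into parts of weight in $[L,3L]$ that are contained in pairwise edge-disjoint subtrees.
\end{lemma}
\begin{proof}
Root the tree, and count only the weight of vertices not yet assigned to a part. While more than $3L$ remains, take a deepest vertex $v$ whose subtree has weight at least $L$. Collect the branches below $v$ one at a time, and finally $v$ itself if necessary, until the weight reaches $L$. It is then less than $2L$. The collected unassigned vertices form a part, and its subtree consists of $v$ and the collected branches. Delete these branches and keep $v$. In the end, the remaining weight is in $[L,3L]$ and gives the last part.
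\end{proof}

\begin{lemma}\label{lem:moments}
Define $\nu(v):=\E[\,|C(h)|\,;\,v\in C(h)]$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda>0$ and $\nu(v)\ge\lambda U$ for all $v$, then $U\ge r\lambda^2n/3$.
\item For $s\ge1$ we have $\P(M>3s)\le\P(M\ge s)^2/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x,y,z\in C(h)$, not necessarily distinct. In a surviving spanning tree of $C(h)$, split $h,x,y,z$ into two pairs so that the two connecting paths have least total length. These paths are edge-disjoint, since otherwise another pairing would be shorter. By Lemma~\ref{lem:bk},
\[
r\,\P\bigl(x,y,z\in C(h)\bigr)\le\tau(h,x)\tau(y,z)+\tau(h,y)\tau(x,z)+\tau(h,z)\tau(x,y).
\]
Summing gives $\E|C(h)|^3\le3nU^2/r$. Since $\sum_v\nu(v)=\E|C(h)|^2$, Cauchy--Schwarz yields $(\lambda nU)^2\le U\,\E|C(h)|^3\le3nU^3/r$.

(ii) By Lemma~\ref{lem:tree}, a tree with more than $3s$ vertices has two edge-disjoint subtrees with at least $s$ vertices each. Apply Lemma~\ref{lem:bk}.
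\end{proof}

We turn to swaps toward $h$.

\begin{lemma}\label{lem:bridge}
Let $ab$ be a bridge such that $b\ne h$, and $h$ is not in the component of $a$ in $G-ab$. Then $(a,b,h)$ is an improving swap. Consequently, in an SE every bridge contains $h$, and \eqref{eq:stab} holds for every swap of an edge not containing $h$.
\end{lemma}
\begin{proof}
The cluster $A$ is disjoint from $B$ and $Z$, and independent of them. Thus
\[
u(b)=\E|B|+pr\,\E|A|,\qquad u(h)=\E|Z|+p\,\P(b\in Z)\,\E|A|.
\]
As $\varphi>0$, we have $\P(b\in Z)<r$. So $u(h)\ge u(b)$ gives $\E|Z|>\E|B|$, and the swap is improving. If $G$ is connected, this swap keeps it connected, and so does every swap of a non-bridge.
\end{proof}

\begin{lemma}\label{lem:close}
If the swap $(a,b,h)$ is not improving, then
\[
\E_a|B\sm A|\ge U-\nu(a)/r\qquad\text{and}\qquad\nu(a)\ge pr^2\,\E|A|.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:reach} and \eqref{eq:stab}, $\E_a|B\sm A|\ge\E_a|C(h)\sm C(a)|=\E_a|C(h)|-\nu(a)/r\ge U-\nu(a)/r$.

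The cluster $C(b)$ always contains $B\sm A$, and it contains $A$ if $b$ and $ab$ survive. Destroying $a$ can only enlarge $B\sm A$. With Harris' inequality we obtain
\[
U\ge u(b)\ge\E_a|B\sm A|+pr\,\E|A|\ge U-\nu(a)/r+pr\,\E|A|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reach}
In an SE, every player has reach at least $p^6r^{10}n/24$.
\end{theorem}
\begin{proof}
Put $\lambda=p^2r^3/2$. We show $\nu(a)\ge\lambda U$ for all $a$. For $a\in N[h]$, Harris' inequality gives $\nu(a)\ge prU$.

Let $a\notin N[h]$. By Lemma~\ref{lem:bridge}, $a$ has at least two edges. A path starting at $a$ uses at most one of them, so one of them, say $ab$, satisfies $\E|A|\ge u(a)/2$. By \eqref{eq:reach} and Lemma~\ref{lem:close},
\[
\E|A|\ge pr\,\E_a|B\sm A|\ge prU-p\,\nu(a).
\]
Hence $\nu(a)\ge p^2r^3U-p^2r^2\nu(a)$, and $\nu(a)\ge\lambda U$ follows. By Lemma~\ref{lem:moments}(i), every $v$ has $u(v)\ge\nu(v)\ge r\lambda^3n/3$.
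\end{proof}

\begin{theorem}\label{thm:mixed}
There is an absolute constant $\kappa$ such that, if $\varphi\ge\kappa(\ln n)/n$, then every SE has $\SC(G)\le\kappa\varphi n^2$.
\end{theorem}
\begin{proof}
Since $\kappa$ will be large, we may assume $\varphi\le1/2$ and $n\ge7$. Write
\[
C=C(h),\qquad R=n-|C|,\qquad\rho=\E R/n,\qquad\xi=\E[\,|C|R\,]/n^2.
\]
Note that $\xi n^2=\sum_a\E|C\sm C(a)|$ and $\SC(G)\le n^2-\E|C|^2\le2\rho n^2$.

\textbf{Claim 1:} $\rho\le\kappa_1(\xi+\varphi)$ for an absolute constant $\kappa_1\ge1$.

As $h$ has maximum reach, $\E|C(a)\sm C|\le\E|C\sm C(a)|$ for all $a$. Summing gives $\E\sum_{K\ne C}|K|^2\le\xi n^2$, where $K$ ranges over clusters. Let $x=\P(|C|>n/2)$. If $M\ge n/7$ and $|C|\le n/2$, then $|C|R+\sum_{K\ne C}|K|^2\ge n^2/49$. So $\P(M\ge n/7)\le x+98\xi$, and Lemma~\ref{lem:moments}(ii) gives
\[
rx\le(x+98\xi)^2.
\]
By Theorem~\ref{thm:reach}, $\gamma_0:=2^{-10}/24\le U/n\le x+2\xi$. If $\xi\ge\gamma_0/4$, the claim is trivial. Otherwise $x\ge\gamma_0/2$, and dividing by $x$ gives $x\ge r-O(\xi)$. Then $\rho\le1-x+2\xi\le\varphi+O(\xi)$, proving Claim~1.

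For $a\ne h$ let $e_a=ab$ be the first edge of a shortest path from $a$ to $h$. These edges are distinct. Let $Z=C_{G-e_a}(h)$ and $I_a=U-\E|Z|\ge0$.

\textbf{Claim 2:} $\E|C\sm C(a)|\le I_a+4\varphi n$.

If $\dist(a,h)\le2$, then $C\subseteq C(a)$ with probability at least $1-2\varphi$. Otherwise both $(a,b,h)$ and $(b,a,h)$ are swaps and satisfy \eqref{eq:stab2}. Multiply these two inequalities by $r$, add them, and allow $\varphi n$ for each of the events that $a$ or $b$ is destroyed. This gives
\[
2\,\E|Z\sm(A\cup B)|\le\E|(A\cup B)\sm Z|+2\varphi n,
\]
that is, $\E|Z\sm(A\cup B)|\le\E|A\cup B|-\E|Z|+2\varphi n$. With probability $1-\varphi$ both $a$ and $e_a$ survive, and then $C(a)=A\cup B$. Hence $\E|A\cup B|\le U+\varphi n$ and $\E|C\sm C(a)|\le\E|Z\sm(A\cup B)|+\varphi n$. Claim~2 follows.

Let $D_a$ indicate that $a$ or $e_a$ is destroyed. Then $D=\sum_{a\ne h}D_a$ is binomial with parameters $n-1$ and $\varphi$. If $D_a=1$, then $C=Z$. By Harris' inequality, $\E[\,|C|D_a]\le\varphi(U-I_a)$, which means $\varphi I_a\le\Cov(R,D_a)$. With $\eps=1/(2\kappa_1)$ we get
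\[
\varphi\sum_{a\ne h}I_a\le\E[R(D-\E D)]\le\eps\varphi\rho n^2+n^2\,\P\bigl(D>(1+\eps)\E D\bigr).
\]
By the Chernoff bound, the last probability is at most $\exp(-\eps^2\varphi(n-1)/3)\le n^{-2}\le\varphi^2$ if $\kappa$ is large. Summing Claim~2 therefore gives $\xi\le\eps\rho+5\varphi$. By Claim~1, $\xi\le11\varphi$ and $\rho\le12\kappa_1\varphi$.
\end{proof}

The bound is tight. The star is an SE, because after one leaf is detached, the center still has maximum reach. Its social cost is at least $\varphi n(n-1)$. For $p=1$, \emph{every} graph has social cost at least $\varphi n(n-1)$. So under vertex destruction in the range of Theorem~\ref{thm:mixed}, every SE is optimal up to an absolute constant factor.

\section{Independent Link Destruction}

From now on $r=1$, the probability $p\in(0,1)$ is fixed, and implied constants depend only on $p$. An \emph{equilibrium} is an ASE, or an SE with arbitrarily assigned owners. Let $G$ be an equilibrium. When we write $e=ab$, the owner is $a$, and $A_e,B_e$ are the clusters of $a,b$ in $G-e$. Thus $C(e)=A_e\cup B_e$. Let $\omega_e$ indicate that $e$ survives.

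By Lemma~\ref{lem:bridge}, the owner of an edge not containing $h$ is not a leaf, and each of her swaps of this edge satisfies \eqref{eq:stab} and \eqref{eq:stab2}. We first show that she has linear reach even without the edge.

\begin{lemma}\label{lem:backup}
There is $\gamma=\gamma(p)>0$ such that $U\ge\gamma n$, and $\E|A_e|\ge\gamma n$ for every edge $e$ with $h\notin e$.
\end{lemma}
\begin{proof}
Let $e=ab$ with $h\notin e$, and put $H=G-e$ and $w=u_H(a)$. We first prove
\begin{equation}\label{eq:backup}
w\ge p^2q^2U/3.
\end{equation}
We may assume $w\le qU/2$. By \eqref{eq:reach}, $u(a)\le w+pU$ and $u_H(h)\ge U-u(a)\ge qU/2$. If $\dist_H(a,h)\le2$, then $w\ge p^2u_H(h)$ and we are done.

Otherwise take an edge $f=\{a,x\}$ different from $e$. Neither of its endpoints is in $N[h]$. By Harris' inequality,
\[
u_H(x)\le\frac wp,\qquad\tau_H(x,h)\le\frac{u_H(x)}{u_H(h)}\le\frac{2w}{pqU}.
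\]
Let $X,Y,Z$ be the clusters of $x,a,h$ in $G-f$. Then $X\sm Y\subseteq C_H(x)$. Whichever endpoint owns $f$, she does not gain by swapping it to $h$, so
\[
\E|Z|\le\E|X\cup Y|\le u(a)+u_H(x)\le pU+w+w/p.
\]
Given $X$, with $a\notin X$, the set $Y$ is distributed as the cluster of $a$ in $G-X$. Its conditional expected size is thus at most $U$. Therefore
\begin{align*}
U-\E|Z|&=p\,\E[\,|X\sm Y|\,;\,h\in Y]+p\,\E[\,|Y\sm X|\,;\,h\in X]\\
&\le p\,u_H(x)+pU\tau_H(x,h)\le w+2w/q.
\end{align*}
Adding the two estimates gives $qU\le(2+1/p+2/q)w\le3w/(pq)$, which proves \eqref{eq:backup}.

By Lemma~\ref{lem:close}, each owner $a\notin N[h]$ has $\nu(a)\ge p^3q^2U/3$. Also $\nu(h)=U$, and Harris' inequality gives $\nu(v)\ge p\,\nu(v')$ for adjacent $v,v'$. Every vertex is within distance $2$ of $h$, or within distance $1$ of an owner outside $N[h]$. So Lemma~\ref{lem:moments}(i) applies with $\lambda=p^4q^2/3$. Together with \eqref{eq:backup}, this proves the lemma.
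\end{proof}

The next two lemmas do not use stability.

\begin{lemma}\label{lem:fan}
Let $P_1,\dots,P_k$ be edge-disjoint paths of length at most $2$ starting at $v$. Put $G_i=G-E(P_i)$ and $Y_i=C_{G_i}(V(P_i))\sm C_{G_i}(v)$. Then $C(V(P_i))\sm C(v)\subseteq Y_i$ and $\sum_i\E|Y_i|\le n/p^2$.
\end{lemma}
\begin{proof}
For the inclusion, stop a surviving path at its first vertex in $P_i$. Now fix a vertex $z$, and let $S_i$ be the event that $z\in Y_i$ and $P_i$ survives. Then $\P(S_i)\ge p^2\,\P(z\in Y_i)$.

Suppose that $S_i$ and $S_j$ both occur, $i\ne j$. Follow a surviving path from $z$ until it first meets $P_i\cup P_j$, say in $P_i$, and continue along $P_i$ to $v$. This avoids the edges of $P_j$, contradicting $z\in Y_j$. So the events $S_i$ are disjoint. Sum over $z$.
\end{proof}

\begin{lemma}\label{lem:errors}
Let $F$ be a set of $k\ge4$ edges with distinct owners, let $c$ be a vertex, and put $L=\sqrt k$. Let $\mu$ be vertex weights in $[0,L]$, of total at most $3k$, that give each of these owners weight at least $1$. Call a set \emph{heavy} if its weight is at least $L$. Let $J_e$ indicate that $A_e$ is heavy, and put
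\[
\alpha_e=\P(A_e\ne B_e\text{ and both are heavy}),\qquad\beta_e=\Cov\bigl(|C(c)|/n,\;J_e\bigr)\ge0.
\]
Then $\sum_{e\in F}(\alpha_e+\beta_e)=O(k^{4/5})$.
\end{lemma}
\begin{proof}
\textbf{The sum of the $\alpha_e$.} For a cluster $K$ let $\psi(K)=\min\{\mu(K)/L,1\}$. Let $t(K)$ be the number of edges of $F$ meeting $K$, and let $g(K)$ be the sum of $p-\omega_e$ over these edges. Exchange the order of summation and, for each $e$, condition on all other edges. Since $\psi$ is subadditive, this gives
\[
\E\sum_Kg(K)\psi(K)=pq\sum_{e\in F}\E\bigl[\psi(A_e)+\psi(B_e)-\psi(A_e\cup B_e)\,;\,A_e\ne B_e\bigr]\ge pq\sum_{e\in F}\alpha_e.
\]
Explore the cluster of a vertex by examining, one at a time, all edges that meet the part found so far. The states of the examined edges of $F$ form an initial segment of a sequence of independent Bernoulli($p$) variables. By Hoeffding's inequality, the sum of $p-\omega$ over the first $t$ terms exceeds $\sqrt{2t\ln k}$ with probability at most $k^{-4}$. Take a union bound over $t\le k$ and the at most $2k$ endpoints of $F$. With probability at least $1-2k^{-2}$, all clusters satisfy $g(K)\le\sqrt{2t(K)\ln k}$.

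We always have $\sum_Kt(K)\le2k$ and $\sum_K\psi(K)^2\le3k/L$. By Cauchy--Schwarz,
\[
\E\sum_Kg(K)\psi(K)\le k\sqrt{12(\ln k)/L}+4/k=O(k^{4/5}).
\]

\textbf{The sum of the $\beta_e$.} Let $Y_e=(1-\omega_e)J_e$ and $Y=\sum_{e\in F}Y_e$. Partition each heavy cluster by applying Lemma~\ref{lem:tree} to a surviving spanning tree. If $Y_e=1$, then the owner of $e$ lies in one of the parts. At most $3Lk$ ordered pairs $(e,f)\in F^2$ have their owners in a common part.

Suppose that $Y_e=Y_f=1$ and the owners lie in different parts. Then $e$ and $f$ are destroyed, and $G-e-f$ has two surviving heavy trees, one through each owner, that share no edge and at most one vertex. By Lemma~\ref{lem:bk}, this has probability at most $q^2\,\E J_e\,\E J_f=\E Y_e\,\E Y_f$. Hence $\Var Y\le3Lk$.

Let $X=|C(c)|/n\in[0,1]$. We have $qJ_e=Y_e+(\omega_e-p)J_e$. Since $X$ is increasing and $J_e$ does not depend on $\omega_e$, we have $\Cov(X,(\omega_e-p)J_e)\le\Cov(X,\omega_e)$. Therefore
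\[
q\sum_{e\in F}\beta_e\le\Cov(X,Y)+\Cov\Bigl(X,\sum_{e\in F}\omega_e\Bigr)\le\sqrt{3Lk}+\sqrt k=O(k^{3/4}).\qedhere
\]
\end{proof}

For vertices or edges $x,y$ define the pseudometric
\[
\Delta(x,y):=\E\,|C(x)\,\triangle\,C(y)|\,/\,n.
\]
The following proposition is the central step. If many owners decline to swap to a player who is at least as well off as they and their partners are, then most of their edges already lead to her cluster.

\begin{proposition}\label{prop:key}
Let $F$ be a set of $k$ edges with distinct owners, none containing $h$. Let $c$ be a vertex such that none of these owners is in $N[c]$, and $u(c)\ge u(v)$ for every endpoint $v$ of an edge of $F$. Then $\sum_{e\in F}\Delta(e,c)=O(k^{9/10})$.
\end{proposition}
\begin{proof}
We may assume $k\ge4$. Give $c$ weight $L=\sqrt k$, each owner of an edge of $F$ weight $1+k/n$, and every other vertex weight $k/n$. Since $k\le n$, Lemma~\ref{lem:errors} applies. A set that is not heavy avoids $c$ and has fewer than $n/L$ vertices. Put $\eta_e=\alpha_e+\beta_e+2/L$, so that $\sum_e\eta_e=O(k^{4/5})$. By Cauchy--Schwarz, it suffices to prove $\Delta(e,c)=O(\sqrt{\eta_e})$.

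Fix $e=ab\in F$, drop the index $e$, and consider the swap $(a,b,c)$. Let
\[
s=\P(J=0),\qquad W=A\cup B\cup Z=C(e)\cup C(c),\qquad\delta n=\E|C(e)\sm C(c)|=\E|W|-u(c).
\]
By the definition of $\alpha$,
\begin{equation}\label{eq:twoarm}
\E[\,|B\sm A|\,J]\le(\alpha+1/L)n.
\end{equation}
If $J=0$, then $c\notin A$ and hence $C(c)\subseteq Z\cup A$. So
\[
\E[\,|Z\sm A|(1-J)]\ge\E[\,|C(c)|(1-J)]-n/L=s\,u(c)-(\beta+1/L)n.
\]
Inserting both estimates into \eqref{eq:stab} gives
\begin{equation}\label{eq:light}
\E[\,|B|(1-J)]\ge s\,u(c)+\E[\,|Z\sm A|\,J]-\eta n.
\end{equation}
By Harris' inequality the left side is at most $s\,\E|B|$, so
\begin{equation}\label{eq:B}
s\bigl(\E|B|-u(c)\bigr)\ge-\eta n.
\end{equation}

Next we use that $b$ profits from $e$ and yet is no better off than $c$. By \eqref{eq:light} and Harris' inequality,
\begin{align*}
u(c)\ge u(b)&=\E\bigl[q|B|+p|A\cup B|\bigr]\\
&\ge s\,u(c)-\eta n+\E\bigl[(q|B|+p|A\cup B|+|Z\sm A|)\,J\bigr]\\
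&\ge s\,u(c)-\eta n+\E\bigl[(q|B|+p|W|)\,J\bigr]\\
&\ge s\,u(c)-\eta n+(1-s)\bigl(q\,\E|B|+p\,\E|W|\bigr).
\end{align*}
Thus $(1-s)\bigl(q(\E|B|-u(c))+p\delta n\bigr)\le\eta n$. Multiplying by $s$ and using \eqref{eq:B}, we obtain
\begin{equation}\label{eq:product}
p\,s(1-s)\,\delta\le\eta.
\end{equation}

It remains to handle $s$ near $0$ or $1$. From $u(c)\ge u(a)\ge\E|A|$, \eqref{eq:stab} and \eqref{eq:twoarm},
\[
\delta n\le\E|W\sm A|\le2\,\E|B\sm A|\le2(s+\eta)n.
\]
Lemma~\ref{lem:backup} gives $\gamma\le\E|A|/n\le1-s+\eta$. If $\eta\le\gamma/2$, then $1-s\ge\gamma/2$, and \eqref{eq:product} yields $\delta^2\le2s\delta+2\eta=O(\eta)$. If $\eta>\gamma/2$, then $\delta^2\le1=O(\eta)$ as well.

Finally, $B\sm(A\cup Z)$ is independent of $\omega_e$, and it is contained in $C(e)\sm C(c)$ when $e$ is destroyed. So \eqref{eq:stab2} gives
\begin{equation}\label{eq:reverse}
\E|C(c)\sm C(e)|=\E|Z\sm(A\cup B)|\le\E|B\sm(A\cup Z)|\le\E|C(e)\sm C(c)|/q.
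\end{equation}
Hence $\Delta(e,c)\le(1+1/q)\delta=O(\sqrt\eta)$.
\end{proof}

\begin{lemma}\label{lem:count}
For $0<\eps\le1$, the number of edges $e$ with $\Delta(e,h)>\eps$ is $O(\eps^{-13})$.
\end{lemma}
\begin{proof}
Call these edges \emph{bad}. By Lemma~\ref{lem:fan}, only $O(1/\eps)$ bad edges contain $h$. We disregard them.

\textbf{Claim:} each player owns $O(\eps^{-2})$ bad edges.

Let $a$ own $k\ge1$ of them. By Lemma~\ref{lem:fan}, one of them, $e$, has $\E|B_e\sm A_e|\le n/(p^2k)$. In particular $\Delta(e,a)=O(1/k)$. By \eqref{eq:reach} and \eqref{eq:stab}, $\E|C(c)\sm C(a)|\le n/(p^2k)$ for each $c\notin N[a]$. By Lemma~\ref{lem:fan} again, the sum of these expectations over $c\in N(a)$ is at most $n/p^2$. Hence
\[
\E\bigl[\,|C(h)\sm C(a)|^2\bigr]\le\sum_c\E|C(c)\sm C(a)|=O(n^2/k).
\]
As $u(h)\ge u(a)$, we have $\E|C(a)\sm C(h)|\le\E|C(h)\sm C(a)|$. So $\eps<\Delta(e,a)+\Delta(a,h)=O(k^{-1/2})$, which proves the claim.

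It now suffices to show that a set $F$ of bad edges with distinct owners has size $O(\eps^{-11})$. By splitting $F$, we may assume that one of two cases holds.

\textbf{Case 1:} No owner is in $N(h)$. Proposition~\ref{prop:key} with $c=h$ gives $\eps|F|=O(|F|^{9/10})$, so $|F|=O(\eps^{-10})$.

\textbf{Case 2:} All owners are in $N(h)$. The paths $(h,a,b)$ with $ab\in F$ are edge-disjoint. By Lemma~\ref{lem:fan}, only $O(1/\eps)$ edges $e\in F$ have $\E|C(e)\sm C(h)|>\eps n/2$. Discard them. The others satisfy
\begin{equation}\label{eq:miss}
\E|C(h)\sm C(e)|>\eps n/2.
\end{equation}
If any remain, let $c$ have maximum reach among their endpoints. By \eqref{eq:miss}, $\P(c\notin C(h))>\eps/2$. If $c$ and $h$ have $t$ common neighbors, this probability is at most $(1-p^2)^t$. So only $O(1/\eps)$ of the owners lie in $N[c]$. Discard their edges too, and let $k$ edges remain. Proposition~\ref{prop:key} applies to them and $c$.

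Put $j=\lceil\log_{1/q}(4/\eps)\rceil$; we may assume $k\ge j$. Let $e_1,\dots,e_j$ be the remaining edges with the smallest values of $\Delta(e,c)$. With probability at least $1-\eps/4$, one of their owners keeps her edge to $h$, and then $C(h)\subseteq\bigcup_iC(e_i)$. Moreover, $\bigcup_iC(e_i)\sm C(e_1)$ is contained in $\bigcup_i\bigl(C(e_i)\,\triangle\,C(c)\bigr)$. So \eqref{eq:miss} for $e_1$ gives
\[
\frac\eps2<\frac\eps4+\sum_{i=1}^j\Delta(e_i,c)\le\frac\eps4+O(jk^{-1/10}).
\]
Hence $k=O((j/\eps)^{10})=O(\eps^{-11})$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and let $r=1$. Let $G$ be an SE or an ASE, and let $h$ be a player of maximum reach. For $0<\eps\le1$, the number of edges $e$ with $\P(e\cap C(h)=\emptyset)>\eps$ is $O(\eps^{-140})$, where the implied constant depends only on $p$.
\end{theorem}
\begin{proof}
In view of Lemma~\ref{lem:count}, we need to show that $C(h)$ is rarely small. Each vertex $v$ lies on an edge $e$, and $\E|C(v)\sm C(h)|\le\Delta(e,h)n$. Lemma~\ref{lem:count} with threshold $n^{-1/14}$ therefore gives
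\begin{equation}\label{eq:unique}
\E\sum_{K\ne C(h)}|K|^2=\sum_v\E|C(v)\sm C(h)|=O(n^{2-1/14}).
\end{equation}

Since $\E M\ge U\ge\gamma n$, we have $\P(M\ge\gamma n/2)\ge\gamma/2$. Lemma~\ref{lem:moments}(ii) gives $\P(M\ge s)\ge\P(M\ge4s)^{1/2}$ for $s\ge1$, and this is trivial for $s<1$. By induction on $j\ge0$,
\[
\P(M\ge4^{-j}\gamma n/2)\ge(\gamma/2)^{2^{-j}}\ge1-2^{-j}\ln(2/\gamma).
\]
Thus $\P(M<tn)=O(\sqrt t)$ for all $t>0$. If $|C(h)|<tn\le M$, then another cluster has size at least $tn$. By \eqref{eq:unique}, this has probability $O(n^{-1/14}t^{-2})$. Hence, for every edge $e$,
\begin{equation}\label{eq:convert}
\P(e\cap C(h)=\emptyset)\le\frac{\E|C(h)\sm C(e)|}{tn}+O(\sqrt t)+O(n^{-1/14}t^{-2}).
\end{equation}

Take $t=c_1\eps^2$, with $c_1=c_1(p)$ so small that the second term is at most $\eps/3$. If $n\ge c_2\eps^{-70}$ for a suitable $c_2=c_2(p)$, then so is the third. Each edge counted in the theorem then has $\Delta(e,h)>c_1\eps^3/3$, and there are $O(\eps^{-39})$ such edges by Lemma~\ref{lem:count}. If $n<c_2\eps^{-70}$, then $G$ has only $O(\eps^{-140})$ edges.
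\end{proof}

For any graph let $\theta(G):=\frac1n\sum_v(1-q^{\deg(v)})$. This is the expected fraction of players who keep an edge.

\begin{corollary}\label{cor:cost}
Fix $p\in(0,1)$, let $r=1$, and let $G$ be an SE or an ASE.
\begin{enumerate}[label=(\roman*)]
\item The expected number of players who keep an edge but lie outside $C(h)$ is $O(n^{1-1/150})$.
\item $\SC(G)=(1-\theta(G)^2)n^2+O(n^{2-1/150})$, and every graph with the same degree sequence has social cost at least $(1-\theta(G)^2)n^2-3n$.
\item $\SC(G)\le(1-p^2)n^2+O(n^{2-1/150})$, and the star has social cost $(1-p^2)n^2+O(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $\eps=n^{-1/141}$ and $j=\lceil\log_{1/q}n\rceil$. All but $O(n^{140/141})$ players lie on none of the edges counted in Theorem~\ref{thm:main}. For such a player $v$, fix $\min\{j,\deg(v)\}$ of her edges. Except with probability $j\eps$, they all meet $C(h)$. In that case $v\in C(h)$ as soon as one of them survives. So $v$ keeps an edge and lies outside $C(h)$ with probability at most $j\eps+q^j$. Sum over $v$.

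(ii) We have $\SC(G)=n^2-\E\sum_K|K|^2\le n^2-U^2$, and $U\ge\theta(G)n-O(n^{1-1/150})$ by (i). For the lower bound, take any graph and let $T$ count the players who keep an edge. Then $\sum_K|K|^2\le T^2+n$. The indicators of non-adjacent players are independent. Those of adjacent players $v,w$ have covariance $pq^{\deg(v)+\deg(w)-1}\le pq^{\deg(v)}$. Since $dpq^d\le1$ for all $d$, we get $\Var T\le2n$, and the bound follows.

(iii) All degrees are positive, so $\theta(G)\ge p$. In the star, two leaves stay connected with probability $p^2$.
\end{proof}

\begin{corollary}\label{cor:pairs}
Fix $p\in(0,1)$ and let $r=1$. Then $\tau(v,w)\ge p^2-o(1)$ as $n\to\infty$, uniformly over all SE and all players $v,w$.
\end{corollary}
\begin{proof}
By Harris' inequality it suffices to show $\tau(v,h)\ge p-o(1)$. This is clear for $v\in N[h]$. Otherwise let $e$ be an edge at $v$. Swapping it to $h$ is not improving, so \eqref{eq:reverse} holds with $c=h$. The set $C(e)\sm C(h)$ consists of at most two clusters, so its expected size is $O(n^{1-1/28})$ by \eqref{eq:unique}. Now \eqref{eq:convert} with $t=n^{-1/50}$ shows that $e$ meets $C(h)$ with probability $1-o(1)$. If $e$ also survives, then $v\in C(h)$.
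\end{proof}

\begin{corollary}\label{cor:core}
Fix $p\in(0,1)$ and let $r=1$. Every SE and every ASE has a vertex cover of size $O(m/\log n)$. In particular, its maximum degree is $\Omega(\log n)$, and
\[
\theta(G)\le1-q^{m/n}+O\Bigl(\frac m{n\log n}\Bigr).
\]
\end{corollary}
\begin{proof}
Let $d=\frac1{560}\log_{1/q}n$. If an edge avoids $h$ and both its endpoints have degree at most $d$, then it misses $C(h)$ with probability more than $q^{2d}=n^{-1/280}$. By Theorem~\ref{thm:main}, there are $O(\sqrt n)$ such edges. Take one endpoint of each, the vertex $h$, and the at most $2m/d$ vertices of degree above $d$. They form a vertex cover $S$, and $|S|=O(m/\log n)$ since $m\ge n/2$. Some vertex of $S$ has degree at least $m/|S|$.

The degrees outside $S$ sum to at most $m$. By convexity, $|S|+\sum_{v\notin S}q^{\deg(v)}\ge nq^{m/n}$, which gives the bound on $\theta(G)$.
\end{proof}

So if $m=o(n\log n)$, destroying $o(n)$ well-chosen vertices removes every edge. For comparison, a regular graph has $\theta=1-q^{2m/n}$. A sparse equilibrium makes the best use of its degrees, but almost all of its edges protect at most one player of small degree.

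\begin{remark}\label{rem:examples}
(i) The bound on $\theta$ is asymptotically attained at every integer density. Fix $k\ge1$, let $k$ vertices be adjacent to all others, and let there be no further edges. Only a player of degree $k$ can swap, and only to another such player. With probability $1-o(1)$, the $k$ central vertices lie in one cluster of size $(1-q^k+o(1))n$. Hence
\[
\E|B\sm A|=\bigl(q^{k-1}(1-q^k)+o(1)\bigr)n,\qquad\E|Z\sm A|=\bigl(q^{k-1}(1-q^k)^2+o(1)\bigr)n.
\]
For large $n$ this graph is an SE, and an ASE under any ownership. It has $m/n\to k$ and $\theta\to1-q^k$.

(ii) For ASE, it is necessary to allow disconnecting swaps. Let $T_0$ be a single vertex. Obtain $T_k$ from two copies of $T_{k-1}$ by joining their roots and keeping one of them as the root. By induction, the root has maximum reach in $T_k$, namely $(1+p)^k=o(2^k)$. Let every edge be owned by the parent. If swaps must keep the graph connected, she can only move the edge within the child's subtree, where the child is already the best choice. So $T_k$ would be stable, although every reach is $o(n)$.
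\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AKN} M.~Aizenman, H.~Kesten, and C.~M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Comm. Math. Phys.} 111:505--531, 1987.
\bibitem{AJB} R.~Albert, H.~Jeong, and A.-L. Barab\'asi. Error and attack tolerance of complex networks. \emph{Nature} 406:378--382, 2000.
\bibitem{ADHL} N.~Alon, E.~D. Demaine, M.~Hajiaghayi, and T.~Leighton. Basic network creation games. In \emph{Proc. SPAA}, 2010.
\bibitem{BG} V.~Bala and S.~Goyal. A strategic analysis of network reliability. \emph{Rev. Econ. Design} 5:205--228, 2000.
\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22:556--569, 1985.
\bibitem{BBIKS} P.~Billand, C.~Bravard, S.~S. Iyengar, R.~Kumar, and S.~Sarangi. Network connectivity under node failure. \emph{Econ. Letters} 149:164--167, 2016.
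\bibitem{CLMM} A.~Chauhan, P.~Lenzner, A.~Melnichenko, and M.~M\"unn. On selfish creation of robust networks. arXiv:1607.02071, 2016.
\bibitem{CJKKM} Y.~Chen, S.~Jabbari, M.~Kearns, S.~Khanna, and J.~Morgenstern. Network formation under random attack and probabilistic spread. arXiv:1906.00241, 2019.
\bibitem{DLW} N.~Doubez, P.~Lenzner, and M.~Wunderlich. Optimal welfare in noncooperative network formation under attack. arXiv:2511.10845, 2025.
\bibitem{GJKKM} S.~Goyal, S.~Jabbari, M.~Kearns, S.~Khanna, and J.~Morgenstern. Strategic network formation with attack and immunization. arXiv:1511.05196, 2015.
\bibitem{HS} H.~Haller and S.~Sarangi. Nash networks with heterogeneous links. \emph{Math. Social Sci.} 50:181--201, 2005.
\bibitem{Har} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56:13--20, 1960.
\bibitem{Hut20} T.~Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. \emph{Ann. Probab.} 48, 2020. arXiv:1808.08940.
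\bibitem{Hut21} T.~Hutchcroft. Power-law bounds for critical long-range percolation below the upper-critical dimension. \emph{Probab. Theory Related Fields} 181, 2021. arXiv:2008.11197.
\bibitem{Kli} L.~Kliemann. The price of anarchy for network formation in an adversary model. \emph{Games} 2:302--332, 2011. arXiv:1202.5025.
\bibitem{KSS} L.~Kliemann, E.~Shirazi Sheykhdarabadi, and A.~Srivastav. Swap equilibria under link and vertex destruction. \emph{Games} 8(1):14, 2017. arXiv:1611.05656.
\bibitem{LCL} M.~Lombardi, F.~Ciardiello, and E.~Liu. Optimal network design under node failures. arXiv:2611.21856, 2026.
\bibitem{MS} M.~Mihal\'ak and J.~C. Schlegel. Asymmetric swap-equilibrium: a unifying equilibrium concept for network creation games. In \emph{Proc. MFCS}, 2012.
\end{thebibliography}

\end{document}
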